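# TOTALLY FLAT FAMILIES AND THE REALISATION OF PREFERRED POINT GEOMETRIES

Claude

*Autonomous unpublished manuscript*

Critchley, Marriott and Salmon showed that, when the preferred point metric is flat, the Kullback–Leibler divergence is locally half the squared preferred point distance exactly when the family is totally flat. Among full exponential families this singles out the normal location family. We remove both the flatness and the exponential family restrictions. In a regular family, agreement at every preferred point forces the divergence to fall short of half the squared Rao distance, to fourth order, by a quartic form which is a sum of squares. Total flatness forces the catalecticant of this form to be positive semidefinite. The strict versions of these conditions are also sufficient for such a family to exist, on relatively compact parameter domains and after the divergence is multiplied by any sufficiently large constant. In particular, every compact Riemannian manifold, sufficiently dilated, is the Fisher geometry of a totally flat family, and agreement can hold without flatness. Neither the strictness nor the constant can be omitted.

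*AMS subject classifications.* Primary 53B12; secondary 62B11.

*Key words and phrases.* Cramér–Rao inequality, Kullback–Leibler divergence, preferred point geometry, statistical curvature, sums of squares, total flatness.

## 1. Introduction.

A parametric family offers two ways of saying how far a density $p(x,\theta)$ lies from the true one, $p(x,\phi)$. The two may be compared directly, as in the Kullback–Leibler divergence
$$d_{kl}(\phi,\theta)=\mathbf E_\phi[\ell_\phi-\ell_\theta],\qquad \ell_\theta=\ln p(x,\theta),$$
or one may measure the shortest route between them inside the family. Rao (1945) measured this route with the Fisher information. Critchley, Marriott and Salmon (1993, 1994) use instead the covariance of the score under the true, or *preferred*, distribution:
$$g^\phi_{ij}(\theta)=\mathbf{Cov}_\phi[\partial_i\ell_\theta,\partial_j\ell_\theta].$$

Their 1994 paper asks when the two answers agree. Assuming that $g^\phi$ is flat, it shows that agreement is equivalent to a condition called total flatness, and it determines the totally flat full exponential families. A further characterisation of total flatness appears in Critchley, Marriott and Salmon (2002). It remains to ask whether flatness is needed for agreement, and which geometries can support either property. We know of no earlier totally flat example other than the normal location family.

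These are existence questions, and there is a related literature on realising an abstract geometry by densities. Nash's embedding theorem realises any Riemannian metric as the Fisher information of a curved normal family [see Clingman, Murugan and Shock (2015)]. Matumoto (1993) showed that any metric and skewness tensor come from some divergence. The closest result to ours is that of Lê (2007), who realises both tensors on a compact manifold by a family on a finite sample space. This prescribes $d_{kl}$ to third order along the diagonal $\theta=\phi$. Total flatness, however, is an exact identity between $d_{kl}$ and $g^\phi$ away from the diagonal.

In this paper we prescribe $d_{kl}$ and $g^\phi$ together and exactly. Every regular family satisfies a Cramér–Rao condition linking the two. We show that every pair satisfying it strictly comes from a regular family, on relatively compact domains and up to a large constant factor. The existence questions then reduce to the algebra of one quartic form.

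Section 2 contains the definitions and the result being extended (Theorem 1). Section 3 gives the realisation result (Theorem 2). In Section 4, Theorem 3 classifies, up to scale and semidefinite boundary cases, the divergences for which agreement or total flatness is possible. Theorem 4 shows that these provisos are needed and characterises the normal case. All proofs are collected in the Appendix.

## 2. Divergences and preferred point distances.

**2.1. Regular families.** Let $M$ be a connected smooth $p$-dimensional manifold. A *bounded domain* is a connected open set $\Theta\subset M$ with compact closure. When $M$ is compact we may take $\Theta=M$.

DEFINITION. A family of positive densities parametrised by $M$ is *regular* if the following hold:

(i) $\ell_\theta(x)$ is smooth in $\theta$ for each $x$.

(ii) For every derivative $\partial^\beta$ of positive order, every compact subset $C$ of a chart and every $n$, the moment $\mathbf E_\phi\sup_{\theta\in C}|\partial^\beta\ell_\theta|^n$ is locally bounded in $\phi$.

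(iii) The family is identifiable and its Fisher information is positive definite.

Condition (ii) permits all the differentiations under the integral sign made below.

For functions of $(\phi,\theta)$, the symbol $\partial$ denotes the differential in $\theta$, and products of differentials are symmetric products. We write $O_k$ for a smooth quantity which is $O(|\theta-\phi|^k)$ at the diagonal.

DEFINITION. A *divergence* is a smooth function $d\ge0$ on $M\times M$ which vanishes exactly on the diagonal and whose Hessian $g(\phi)$ in $\theta$ at $\theta=\phi$ is positive definite.

We write $\rho$ for the geodesic distance of $g$ and $v=\exp_\phi^{-1}\theta\in T_\phi M$ for its normal coordinates. Norms and gradients on $T_\phi M$ refer to $g(\phi)$. For $d=d_{kl}$, the metric $g$ is the Fisher information and $\rho$ is Rao's distance.

**2.2. Total flatness.** Let $D(\phi,\theta)$ be the squared $g^\phi$-geodesic distance from $\phi$ to $\theta$, and let $\mu^\phi=\mathbf E_\phi[\partial\ell_\theta]=-\partial d_{kl}$.

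DEFINITION. A regular family is *compatible* if, for every $\phi$, we have $d_{kl}(\phi,\theta)=\frac12D(\phi,\theta)$ for all $\theta$ near $\phi$. It is *totally flat* if, for every $\phi$, there are coordinates near $\phi$ in which $g^\phi$ is constant and $\mu^\phi$ is linear in $\theta-\phi$.

The coordinates may depend on $\phi$. Theorem 4 covers the case in which they do not. By a *normal location family* we mean one of the form
$$p(x,\theta)=c(x)\exp\{\eta(\theta)\cdot t(x)-\tfrac12|\eta(\theta)|^2\},$$
with $\eta$ a coordinate system. The statistic $t$ is then sufficient and has the $N_p(\eta,I)$ distribution.

**THEOREM 1** [Critchley, Marriott and Salmon (1994), Theorems 3 and 4].

(i) *If each $g^\phi$ is flat near $\phi$, the family is compatible if and only if it is totally flat.*

(ii) *A full exponential family is totally flat if and only if it is a normal location family.*

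**2.3. Quartic forms and statistical curvature.** Write $ab\in S^2T_\phi M$ for the symmetric product of two tangent vectors.

DEFINITION. A *Gram form* of a quartic form $q$ on $T_\phi M$ is a symmetric bilinear form $Q$ on $S^2T_\phi M$ with $Q(v^2,v^2)=q(v)$. The *catalecticant* of $q$ is the Gram form
$$\operatorname{Cat}(q)(a_1a_2,a_3a_4)=q(a_1,a_2,a_3,a_4),$$
where the right-hand side is the symmetric polarisation of $q$.

A quartic has a positive semidefinite Gram form exactly when it is a sum of squares of quadratic forms [see Choi, Lam and Reznick (1995)]. Positivity of the catalecticant is more demanding. It holds for $|v|^4$, since for a symmetric matrix $S$,
$$\operatorname{Cat}(|v|^4)(S,S)=\tfrac13\{(\operatorname{tr}S)^2+2\operatorname{tr}S^2\}. \tag{1}$$

For a regular family, let $u$ be the score at $\phi$, and let $h_{ij}$ be the residual of $\partial_i\partial_j\ell_\phi$ after linear regression on $1$ and $u$ under $p(x,\phi)$. We call
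$$Q_\phi(a_1a_2,a_3a_4)=\mathbf E_\phi[h(a_1,a_2)h(a_3,a_4)]$$
the *curvature form* of the family. For $p=1$ it gives the square of Efron's (1975) statistical curvature.

## 3. Realising a preferred point geometry.

Given a divergence $d$, put
$$\xi=\xi^\phi(\theta)=-\operatorname{grad}_\phi d(\phi,\theta)\in T_\phi M .$$
Then $\xi=v+O_2$, so $\xi$ is a coordinate system near $\phi$. Coordinates of this kind are familiar from the theory of yokes [see Blæsild (1991)].

DEFINITION. Let $d$ be a divergence and $G^\phi(\theta)$ a smooth symmetric preferred point 2-tensor. Put $R=G-|\partial\xi|^2$. The pair $(d,G)$ is *admissible* if $R$ is positive semidefinite and
$$R=Q_\phi(v\,\partial v,\,v\,\partial v)+O_3 \tag{2}$$
for positive semidefinite symmetric forms $Q_\phi$ on $S^2T_\phi M$. It is *strictly admissible* if, in addition, every $Q_\phi$ is positive definite and $R$ is positive definite for $\theta\ne\phi$.

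The form $Q$ in (2) is unique. Indeed, suppose $Q(vw,vw)=0$ for all $v,w$. The coefficient of $t^2$ in $Q((v+tw)^2,(v+tw)^2)=0$ then gives $Q(v^2,w^2)=0$, and squares span $S^2T_\phi M$.

When $G=g^\phi$, the condition $R\ge0$ is the Cramér–Rao inequality for $\partial\ell_\theta$, regarded for fixed $\theta$ as an estimator of $\mu^\phi(\theta)$.

**THEOREM 2.**

(i) *For every regular family, $(d_{kl},g^\phi)$ is admissible, and $Q$ in* (2) *is the curvature form.*

(ii) *Let $(d,G)$ be strictly admissible on $M$ and let $\Theta$ be a bounded domain. For every sufficiently large real $N$ there is a regular family on $\Theta$ such that*
$$d_{kl}(\phi,\theta)=Nd(\phi,\theta),\qquad g^\phi(\theta)=NG^\phi(\theta)\qquad\text{for all }\phi,\theta\in\Theta .$$

The observation in (ii) has two independent parts. The first has a sharply peaked density and realises the pair approximately. The second is a finite Poisson process with normal marks, which removes the error exactly.

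## 4. Compatible and totally flat families.

We can now state the extension of Theorem 1.

**THEOREM 3.** *Let $d$ be a divergence on $M$.*

(i) *If $d$ is the Kullback–Leibler divergence of a compatible regular family, then*
$$d(\phi,\theta)=\tfrac12\rho(\phi,\theta)^2-\tfrac1{18}q_\phi(v)+O_5, \tag{3}$$
*where $q_\phi$ is a quartic form having the curvature form $Q_\phi$ as a Gram form. In particular, $q_\phi$ is a sum of squares. The Riemann curvature of $g^\phi$ vanishes at $\phi$ if and only if $Q_\phi=\operatorname{Cat}(q_\phi)$. Hence, if the family is totally flat, $\operatorname{Cat}(q_\phi)$ is positive semidefinite.*

(ii) *Conversely, suppose that* (3) *holds and that $Q_\phi$ is a smooth field of positive definite Gram forms of $q_\phi$. Let $\Theta$ be a bounded domain. For every sufficiently large $N$ there is a compatible regular family on $\Theta$ with $d_{kl}=Nd$ and curvature form $NQ$.*

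(iii) *If $Q_\phi=\operatorname{Cat}(q_\phi)$ for all $\phi$ in* (ii), *the family can be chosen totally flat.*

If each $q_\phi$ has a positive definite Gram form, a partition of unity provides a smooth field of them. Thus, apart from the scale and the restriction to bounded domains, the necessary and the sufficient conditions differ only as semidefinite differs from definite.

On any Riemannian manifold there is a divergence equal to $1-\cos\rho$ near the diagonal. It satisfies (3) with $q=\frac34|v|^4$, so (1) gives the following.

**COROLLARY.** *Let $\Theta$ be a compact connected Riemannian manifold, or a bounded domain in any Riemannian manifold, with metric $g$. For every sufficiently large $N$ there is a totally flat regular family on $\Theta$ with Fisher information $Ng$. Its curvature form is positive definite, so it is not a normal location family.*

The affine coordinates can sometimes be made to cover the whole parameter domain.

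EXAMPLE 1. Let $M$ be complete and simply connected with nonpositive curvature, for instance Euclidean or hyperbolic space. Put $S=(1+\rho^2)^{1/2}$ and
$$d=S-1,\qquad \Psi=\{2/(1+S)\}^{1/2}v,\qquad G=|\partial\Psi|^2 .$$
Then $\Psi$ is a global chart for each $\phi$, with $d=\frac12|\Psi|^2$, and $\xi=v/S$. In the coordinates $v$, the tangential and radial eigenvalues of $R$ are
$$\frac2{1+S}-\frac1{S^2}\qquad\text{and}\qquad\frac{1+S}{2S^2}-\frac1{S^6}.$$
Both are positive for $\rho>0$. Their leading terms are $\frac34\rho^2$ and $\frac94\rho^2$, so (2) holds with $Q=\operatorname{Cat}(\frac94|v|^4)$. On any bounded domain $\Theta$, Theorem 2 gives a family for which $g^\phi$ is constant and $\mu^\phi$ is linear in $\Psi$ throughout $\Theta$, for every $\phi\in\Theta$.

Compatibility is strictly weaker than total flatness, and the difference can be seen in the divergence alone.

EXAMPLE 2. On the unit disc let $d=\frac12|\theta-\phi|^2-\frac1{18}q(\theta-\phi)$, where
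$$q(v)=v_1^4-v_1^2v_2^2+v_2^4=\tfrac18(v_1^2+v_2^2)^2+\tfrac78(v_1^2-v_2^2)^2+\tfrac12(v_1v_2)^2 .$$
The last expression is a positive definite Gram form, but the catalecticant has the diagonal entry $-\frac16$. On any smaller disc, every large multiple of $d$ is therefore the Kullback–Leibler divergence of a compatible family, while no multiple is that of a totally flat one.

The next result shows what compatibility costs statistically.

**THEOREM 4.** *Consider a compatible regular family. For every Fisher unit vector $v$ at $\phi$,*
$$\mathbf E_\phi[u(v)^3]=0,\qquad \mathbf E_\phi[u(v)^4]=3-q_\phi(v),\qquad 0\le q_\phi(v)\le\tfrac95,$$
*and all sectional curvatures of the Fisher metric are at most $27/5$ in absolute value. Further, the following are equivalent:*

(i) *The family is a normal location family.*

(ii) $d_{kl}=\frac12\rho^2+O_5$.

(iii) *No score $u(v)$, at any $\phi$, has a negative fourth cumulant.*

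(iv) *Every point lies in a chart in which $g^\phi(\theta)$ is constant in $\theta$ for all $\phi$ in that chart.*

A full exponential family has $h=0$, so this contains Theorem 1(ii). A curved normal family with fixed covariance has normal scores, so by (iii) the families supplied by Nash's theorem cannot prove the Corollary.

Theorem 4 also accounts for two of the provisos. The factor $N$ cannot be omitted: in Theorem 3(ii) it must be at least $\frac59q_\phi(v)$ for every $g$-unit vector $v$ on $\Theta$, and in the Corollary at least $\frac5{27}$ times every absolute sectional curvature. Nor can definite be replaced by semidefinite. If $g$ is not flat on $\Theta$ and $d=\frac12\rho^2$ near the diagonal, then $q=0$, yet no multiple of $d$ belongs to a compatible family on $\Theta$. We do not determine the least $N$, or settle the remaining semidefinite cases.

## APPENDIX

Call a family a *model* if it satisfies regularity conditions (i) and (ii), and call $(d_{kl},g^\phi)$ its *pair*. Pairs add under independent products, and the product of a model with a regular family is regular. We write $\|\cdot\|_s$ for the $C^s$ norm in $(\phi,\theta)$.

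We first place all pairs in one linear space. Let $\mathcal I$ be the space of functions which are $O_2$. Choose a smooth map $\zeta^\phi:M\to T_\phi M$ which vanishes at $\phi$ and has identity differential there. Let $\mathcal W$ be the space of tensors
$$Q_\phi(\zeta\partial\zeta,\zeta\partial\zeta)+O_3,$$
with $Q_\phi$ symmetric but of any signature. This space does not depend on $\zeta$. It is closed under multiplication by smooth functions, and it contains $\partial F\,\partial F'$ whenever $F,F'\in\mathcal I$.

For $d\in\mathcal I$, let $g$ be its Hessian at $\phi$, and let $\alpha\in T_\phi^*M$ be minus its differential in $\phi$. Define
$$\mathcal L_\zeta d=2\langle\partial\alpha,\partial\zeta\rangle-g(\partial\zeta,\partial\zeta),\qquad
\mathcal V=\{(d,G):d\in\mathcal I,\ G-\mathcal L_\zeta d\in\mathcal W\}.$$
The operator $\mathcal L_\zeta$ is linear and loses two derivatives. For another choice $\zeta'$,
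$$\mathcal L_{\zeta'}d-\mathcal L_\zeta d=\langle\partial(2\alpha-g\zeta-g\zeta'),\partial(\zeta'-\zeta)\rangle .$$
This lies in $\mathcal W$ because $\alpha=g\zeta+O_2$ and $\zeta'=\zeta+O_2$. So $\mathcal V$ is a linear space independent of $\zeta$. For a divergence we have $\mathcal L_\xi d=|\partial\xi|^2$, and hence admissible pairs lie in $\mathcal V$.

**PROOF OF THEOREM 2(i).** For any model, $\alpha=\mathbf{Cov}_\phi[u,\ell_\theta-\ell_\phi]$. Hence
$$g^\phi-\mathcal L_\zeta d_{kl}=\mathbf{Var}_\phi[\partial X],\qquad X=\ell_\theta-\ell_\phi-u(\zeta).$$
The function $X$ vanishes to second order at $\theta=\phi$. The right-hand side is therefore a positive semidefinite element of $\mathcal W$, whose form $Q$ is the covariance of the Hessian of $X$. In particular, the pair of every model lies in $\mathcal V$.

For a regular family take $\zeta=\xi$. Then $X$ is uncorrelated with $u$, so its centred Hessian is $h$. □

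Part (ii) needs five lemmas. Lemma 1 is algebraic, Lemmas 2 and 3 give the approximation, and Lemmas 4 and 5 give the exact correction. Say that $z^{a_1}\cdots z^{a_{n-2}}\,\partial z^{a_{n-1}}\partial z^{a_n}$ has *weight* $n$.

**LEMMA 1.** *For $n\ge5$, every monomial of weight $n$ is a linear combination of terms $\partial P\,\partial P'$, where $P$ and $P'$ are monomials in $z$ of degrees $2$ and $n-2$.*

PROOF. For $S\subset\{1,\dots,n\}$ let $P_S=\prod_{i\in S}z^{a_i}$. When $|S|=2$, let $X_S=P_{S^c}\prod_{i\in S}\partial z^{a_i}$. Then
$$\partial P_S\,\partial P_{S^c}=\sum_{|S'|=2,\ |S\cap S'|=1}X_{S'} .$$
The matrix of this system is $B^tB-2I$, where $B$ is the vertex–edge incidence matrix of the complete graph on $n$ vertices. Since $BB^t=(n-2)I+\mathbf 1\mathbf 1^t$, its eigenvalues lie in $\{2n-4,\,n-4,\,-2\}$. It is therefore invertible. □

The last step of the next proof is the spiral construction of Nash (1954).

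**LEMMA 2.** *Let $R\in\mathcal W$ be positive definite off the diagonal, with every $Q_\phi$ positive definite. Given a compact $C\subset M$, an integer $r$ and $\delta>0$, there is a smooth vector-valued $f=O_2$, defined near $C\times C$, with $\|R-|\partial f|^2\|_r<\delta$ on $C\times C$.*

PROOF. Work over a compact neighbourhood of $C$, with normal coordinates $v$ of any metric. Fix $k\ge2$ with $2k>r$. We first find
$$P=\tfrac12v^2+P_3(v)+\dots+P_{2k}(v),$$
with $P_j$ homogeneous of degree $j$ and valued in $S^2T_\phi M$, such that
$$R-Q(\partial P,\partial P)=|v|^{2k}|\partial v|^2+O_{2k+1}. \tag{4}$$
The terms of weight 4 already agree. Adding $P_j$ changes $Q(\partial P,\partial P)$ by $2Q(v\partial v,\partial P_j)$ in weight $j+2$, and otherwise only in higher weights. As $Q$ is nondegenerate, Lemma 1 shows that $P_j\mapsto Q(v\partial v,\partial P_j)$ is onto the tensors of weight $j+2$. A surjective bundle map has a smooth right inverse, so the $P_j$ can be chosen in turn, smoothly in $\phi$. Embed the Euclidean bundle $(S^2TM,Q)$ isometrically in a trivial bundle, so that $P$ takes values in a fixed Euclidean space.

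Next we cut $P$ off without increasing $|\partial P|^2$. There are $c,\varepsilon>0$ such that $R-|\partial P|^2>0$ and $|P|\ge c|v|^2$ for $0<|v|\le2\varepsilon$. Choose a smooth $\kappa\ge0$ on $[0,\infty)$ with $|\kappa'|\le1$, with $\kappa(t)=t$ near $0$ and with $\kappa(t)=0$ for $t\ge c\varepsilon^2$. The map $P\mapsto\kappa(|P|)P/|P|$ is smooth and has derivative of norm at most 1. Let $f_0$ be its composite with $P$, extended by zero outside $|v|<2\varepsilon$. Then $R'=R-|\partial f_0|^2$ is positive definite off the diagonal and is $O_{2k}$.

Let $\chi_\sigma$ be a cutoff at scale $\sigma$, equal to $0$ for $|v|\le\sigma$ and to $1$ outside $|v|<2\sigma$. Then $\|(1-\chi_\sigma^2)R'\|_r=O(\sigma^{2k-r})$. Fix $\sigma$ making this less than $\delta/2$.

Locally, a positive definite tensor is a combination, with smooth positive coefficients, of squares of differentials of fixed linear functions of the coordinates. A partition of unity by squares therefore gives a finite sum
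$$\chi_\sigma^2R'=\sum_i a_i(\phi,\theta)^2(\partial\psi_i)^2,$$
with $a_i$ and $\psi_i$ smooth and each $a_i$ zero near the diagonal. Append to $f_0$ the components $n^{-1}a_i\cos n\psi_i$ and $n^{-1}a_i\sin n\psi_i$. They contribute $a_i^2(\partial\psi_i)^2+n^{-2}(\partial a_i)^2$. Taking $n$ large completes the proof. □

The densities in the next lemma have the form of the $p^*$ formula of Barndorff-Nielsen (1983) and of the dispersion models of Jørgensen (1997).

**LEMMA 3.** *Let $U=(d,G)$ be strictly admissible and $\Theta'$ a bounded domain. Given $r$ and $\delta>0$, for every sufficiently large $N$ there is a model on $\Theta'$ whose pair $U_N$ satisfies $\|U_N-NU\|_r\le\delta N$.*

PROOF. Take a compact smooth domain $C$ containing $\overline{\Theta'}$ in its interior. Take $f$ from Lemma 2, for $R=G-|\partial\xi|^2$ and tolerance $\delta/2$. For $x=(s,t)\in C\times B$, where $B$ is a closed ball about $0$, put
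$$H(x,\theta)=d(s,\theta)-t\cdot f(s,\theta)+\tfrac12|t|^2,\qquad p_N(x,\theta)=e^{-NH(x,\theta)}/Z_N(\theta),$$
the density being relative to a smooth volume. This is a model, since the sample space is compact.

As $|f|$ is bounded by a multiple of $d$, we have $H\ge\frac12d+\frac12|t|^2$ if $B$ is small. So $H(\cdot,\phi)$ has the single zero $x_\phi=(\phi,0)$, an interior point at which its Hessian is $H''=g(\phi)\oplus I$.

Let $k$ be the dimension of the sample space. For smooth $a(x,\phi,\theta)$, Laplace's method gives
$$\ln Z_N=-\tfrac k2\ln N+O(1),\qquad \mathbf E_\phi a=a(x_\phi)+O(N^{-1}),$$
$$\mathbf{Var}_\phi\,a=N^{-1}(H'')^{-1}(a_x,a_x)\big|_{x_\phi}+O(N^{-2}).$$
These estimates hold in $C^r$. Indeed, the Morse lemma with parameters makes the exponent a fixed quadratic near $x_\phi$, so that parameter derivatives fall only on the amplitude. The rest of each integral is exponentially small with all its derivatives.

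Now $H(x_\phi,\theta)=d(\phi,\theta)$, and the $x$-derivative of $\partial H$ at $x_\phi$ is $(-\partial\alpha,-\partial f)$. Hence
$$U_N=N\big(d,\ |\partial\xi|^2+|\partial f|^2\big)+O(1)$$
in $C^r$, which proves the lemma. □

In Lemmas 4 and 5, $M$ is compact without boundary. Fix $\zeta$, write $\mathcal L=\mathcal L_\zeta$, and fix an embedding $y:M\to(-1,1)^m$. For a function $b$ on $M$, scalar or vector-valued, put
$$\Delta b=b(\theta)-b(\phi),\qquad f_b=\tfrac12|\Delta b|^2,\qquad z=\Delta y .$$
Let $\mathcal B$ be the finite set of maps $b=(y,\ y^i\pm y^\beta):M\to\mathbf R^{m+1}$, where $1\le i\le m$ and $y^\beta$ is a monomial of degree between 1 and 4.

Let $J_1$ and $J_2$ be disjoint copies of the set of labels $j=(b,i,e,e')$. Here $b\in\mathcal B$ and $1\le i\le m$, while $e$ and $e'$ are functions of the form $\pm\cos(\nu\cdot y)$ or $\pm\sin(\nu\cdot y)$, with frequencies $\nu,\nu'\in\mathbf Z^m$. Put $\lambda_j=1+|\nu|+|\nu'|$ and $F_j=z^i\Delta e'$. Define elements of $\mathcal V$ by
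$$V_j=\big(e(\phi)F_j,\ \mathcal L(e(\phi)F_j)\big)\quad(j\in J_1),\qquad
V_j=\big(0,\ e(\phi)\,\partial f_b\,\partial F_j\big)\quad(j\in J_2).$$

**LEMMA 4.** *There are constants $n_0$ and $C_s$ such that every $(d,G)\in\mathcal V$ has an expansion $\sum_jc_jV_j$, with $c_j\ge0$, for which*
$$\sum_{J_1}c_j\lambda_j^s\le C_s\|d\|_{s+n_0},\qquad \sum_{J_2}c_j\lambda_j^s\le C_s\|G-\mathcal Ld\|_{s+n_0}\qquad(s=0,1,\dots).$$

PROOF. Extend functions and tensors from $M$ to $\mathbf R^m$ by pulling back along a tubular retraction and multiplying by a fixed cutoff. Each step below loses a number of derivatives independent of $s$.

Let $F\in\mathcal I$. Taylor's formula in $z$ gives $F=\sum_iz^i\beta_i$, with each $\beta_i$ zero on the diagonal. Expand $\beta_i$ in a Fourier series in both arguments, and subtract the same series at $\theta=\phi$. Absorbing signs into $e$, we obtain
$$F=\sum c\;e(\phi)\,z^i\Delta e',\qquad c\ge0,\qquad \sum c\,\lambda^s\le C_s\|F\|_{s+2m+2}. \tag{5}$$
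Applied to $d$, with any fixed $b$, this gives the $J_1$ terms. What remains is $(0,R)$, where $R=G-\mathcal Ld\in\mathcal W$. By (5) it suffices to write
$$R=\sum_{b\in\mathcal B}\partial f_b\,\partial F_b,\qquad F_b\in\mathcal I. \tag{6}$$

Expand the extension of $R$ in $z$ through weight 6. By the definition of $\mathcal W$, its weight 4 part is a combination of terms $\partial P\,\partial P'$ with $P$ and $P'$ quadratic monomials. Lemma 1 treats weights 5 and 6. In these parts the coefficients depend only on $\phi$, and so commute with $\partial$.

By Lemma 1 in weight 5, the Taylor remainder is a sum of terms $a\,\partial P\,\partial P'$, with $a\in\mathcal I$, $P$ quadratic and $P'$ cubic. To these we apply the identity
$$2a\,\partial P\,\partial P'=\partial P\,\partial(aP')+\partial P'\,\partial(aP)-\partial(PP')\,\partial a,$$
a version of Nash's (1956) algebraic solution of the linearised embedding equation. Thus $R=\sum_P\partial P\,\partial F_P$, where $F_P\in\mathcal I$ and $P$ runs over monomials in $z$ of degrees 2 to 5.

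Each such $P$ is $z^i$ times a polynomial in $y(\theta)$ of degree at most 4 which vanishes at $\theta=\phi$. It is therefore a combination, with coefficients smooth in $\phi$, of the functions
$$2z^i\Delta y^\beta=f_{(y,\,y^i+y^\beta)}-f_{(y,\,y^i-y^\beta)} .$$
This gives (6). □

**LEMMA 5.** *There are $U_*\in\mathcal V$, an integer $r$ and $c_*>0$ with the following property. If $t>0$, $E\in\mathcal V$ and $\|E\|_r\le c_*t$, then $tU_*+E$ is the pair of a regular family on $M$.*

PROOF. *Step 1: Poisson blocks.* Take a constant $\pi>0$ and smooth maps $\omega:M\to[1,3]$ and $b:M\to\mathbf R^{m+1}$. The *block* $[\pi,\omega,b]$ is the Poisson process whose intensity is $\pi\omega(\theta)$ times the $N(b(\theta),I)$ density. By Campbell's theorem [see Kingman (1993)], its pair is
$$d_{kl}=\pi\Big\{\omega(\phi)f_b+\omega(\phi)\ln\frac{\omega(\phi)}{\omega(\theta)}+\Delta\omega\Big\},\qquad
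g^\phi=\pi\omega(\phi)\big\{|\partial b|^2+(\partial\ln\omega-\partial f_b)^2\big\}. \tag{7}$$

Put $A_b=(f_b,|\partial b|^2)$ and $A_b'=(0,(\partial f_b)^2)$. Both lie in $\mathcal V$, the first being the pair of $N(b(\theta),I)$. The block $[\pi,1,Lb]$ has pair $\pi L^2A_b+\pi L^4A_b'$. So every combination of $A_b$ and $A'_b$ with two positive coefficients is the pair of a block. Define
$$U_*=\sum_{b\in\mathcal B}(A_b+A_b').$$

*Step 2: Approximating $V_j$.* Fix $j=(b,i,e,e')$ and $L=L_j\ge1$, and let $\mathbf e_i$ be the $i$th coordinate vector. Let $U_j$ be the sum of the pairs of the two blocks
$$[\pi_j,\ 2+e,\ Lb+e'\mathbf e_i]\qquad\text{and}\qquad[\pi_j,\ 2-e,\ Lb-e'\mathbf e_i].$$
Since $f_{Lb\pm e'\mathbf e_i}=L^2f_b\pm LF_j+\frac12(\Delta e')^2$, formula (7) gives
$$U_j/\pi_j=\big(4L^2f_b+2L\,e(\phi)F_j+\cdots,\ \ 4L^4(\partial f_b)^2+4L^3e(\phi)\,\partial f_b\,\partial F_j+\cdots\big).$$
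Both entries are polynomials in $L$, and the dots denote lower powers. The coefficients have $C^s$ norm at most $C_s\lambda_j^s$ in the first entry and $C_s\lambda_j^{s+2}$ in the second.

For $j\in J_1$ take $\pi_j=1/(2L_j)$ and $Z_j=2L_jA_b$. For $j\in J_2$ take $\pi_j=1/(4L_j^3)$ and $Z_j=L_jA_b'$. Then
$$U_j=V_j+Z_j+E_j,$$
where $E_j=(d_j,G_j)\in\mathcal V$ satisfies
$$\|d_j\|_s\le C_s\lambda_j^sL_j^{-1},\qquad
\|G_j-\mathcal Ld_j\|_s\le C_s\lambda_j^{s+2}\times\begin{cases}L_j^3,&j\in J_1,\\ L_j^{-1},&j\in J_2.\end{cases} \tag{8}$$

*Step 3: Cancelling the errors.* Put $n=n_0+2$ and $\Lambda_j=K\lambda_j^{n+1}$, with $K\ge1$ to be chosen. Set
$$L_j=\Lambda_j,\quad\tau_j=\Lambda_j^4\quad(j\in J_1),\qquad L_j=\Lambda_j^5,\quad\tau_j=1\quad(j\in J_2).$$
In both cases $\Lambda_j^4/L_j=\tau_j/\Lambda_j$, and the last factor in (8) is at most $\tau_j/\Lambda_j$.

Use Lemma 4 to write $-E_j=\sum_k\gamma_{kj}V_k$ with $\gamma_{kj}\ge0$. By (8), with constants independent of $j$ and $K$,
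$$\sum_{k\in J_1}\gamma_{kj}\tau_k\lambda_k^s\le C_sK^4\lambda_j^{s+5n+4}L_j^{-1}=C_s\lambda_j^{s+n}\frac{\tau_j}{\Lambda_j},\qquad
\sum_{k\in J_2}\gamma_{kj}\tau_k\lambda_k^s\le C_s\lambda_j^{s+n}\frac{\tau_j}{\Lambda_j}.$$
For a nonnegative sequence $c$, write $|c|_s=\sum_jc_j\tau_j\lambda_j^s$, and let $\Gamma=(\gamma_{kj})$. After enlarging $C_s$, we have shown that
$$|\Gamma c|_s\le C_sK^{-1}|c|_{s-1}\qquad(s\ge0).$$

Fix $K\ge2C_0$. Then $|\Gamma^lc|_0\le2^{-l}|c|_0$, and $|\Gamma^lc|_s\le C_s'|\Gamma^{l-s}c|_0$ for $l\ge s$. It follows that $\sum_{l\ge0}|\Gamma^lc|_s\le C_s''|c|_s$ for every $s$.

Expand the given $E$ as $\sum_jc_j^0V_j$ by Lemma 4, and let $c=\sum_{l\ge0}\Gamma^lc^0$. Then $c\ge0$, every $|c|_s$ is finite, and $c-\Gamma c=c^0$. All the series involved converge absolutely in every $C^s$, so
$$\sum_jc_jU_j=E+\sum_jc_jZ_j=E+\sum_{b\in\mathcal B}(t_bA_b+t_b'A_b').$$
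For a fixed $r$ and fixed constants $C$ and $C'$,
$$0\le t_b,\,t_b'\le2\sum_jc_jL_j\le C|c^0|_{5n+5}\le C'\|E\|_r .$$
Take $c_*=1/(2C')$. By Step 1, each $(t-t_b)A_b+(t-t_b')A_b'$ is then the pair of a block. Multiplying $U_j$ by $c_j$ only multiplies $\pi_j$ by $c_j$. Hence $tU_*+E$ is the sum of the pairs of countably many blocks $[\pi_l,\omega_l,b_l]$.

*Step 4: Regularity.* The norms of the blocks grow polynomially in $\lambda_j$, and every $|c|_s$ is finite. Therefore
$$\sum_l\pi_l\big(1+\|\omega_l\|_s+\|b_l\|_s\big)^k<\infty\qquad\text{for all }s,k. \tag{9}$$
Observe all the blocks independently. Together they form a Poisson process with finitely many points $(l,x)$. Relative to the process with $\omega_l=1$ and $b_l=0$, its log-likelihood is
$$\ell_\theta=\sum_{(l,x)}\big\{\ln\omega_l(\theta)+x\cdot b_l(\theta)-\tfrac12|b_l(\theta)|^2\big\}-\sum_l\pi_l\{\omega_l(\theta)-1\}.$$
This is smooth in $\theta$. Its $C^s$ norm is at most a constant plus $\sum_{(l,x)}a_l(1+|x|)$, where $a_l$ is a fixed polynomial in $\|\omega_l\|_s$ and $\|b_l\|_s$. By Campbell's theorem and (9), every cumulant of this sum is bounded uniformly in $\phi$, and so is every moment.

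We thus have a model, whose pair is the sum of the pairs (7). Its divergence dominates a positive multiple of $|z|^2$, so it is identifiable and has positive definite information. □

**PROOF OF THEOREM 2(ii).** Choose bounded domains $\Theta'$ and $M'$ with $\overline\Theta\subset\Theta'$ and $\overline{\Theta'}\subset M'$. A neighbourhood of $\overline{M'}$ is an open subset of a compact manifold $\widehat M$ without boundary, namely $M$ itself or the double of a compact smooth domain. Take $U_*$, $r$ and $c_*$ from Lemma 5 for $\widehat M$.

For small $\varepsilon>0$, the pair $U^\varepsilon=(d,G)-\varepsilon U_*\in\mathcal V$ is strictly admissible on $M'$. To see this, note that on $\overline{M'}\times\overline{M'}$ both $d$ and the least eigenvalue of $R$ are at least a positive multiple of $\rho^2$. The changes in $d$ and $R$ are $O_2$ and tend to zero in $C^2$ as $\varepsilon\to0$, so positivity of $d$, $R$ and $Q$ persists. Fix such an $\varepsilon$.

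Apply Lemma 3 to $U^\varepsilon$, with $r+2$ in place of $r$. For large $N$ it gives a model on $\Theta'$ whose error $E_N=NU^\varepsilon-U_N\in\mathcal V$ has $\|E_N\|_{r+2}\le\delta N$. Write $E_N=(d_N,\mathcal Ld_N+R_N)$. Multiply $d_N$ and $R_N$ by a fixed cutoff which equals 1 on $\Theta\times\Theta$ and has compact support in $\Theta'\times\Theta'$. This produces $\widehat E_N\in\mathcal V$ on $\widehat M$, equal to $E_N$ on $\Theta\times\Theta$, with $\|\widehat E_N\|_r\le C\delta N$. The constant $C$ does not depend on $\delta$ or $N$.

Choose $\delta=c_*\varepsilon/C$. By Lemma 5, $\varepsilon NU_*+\widehat E_N$ is the pair of a regular family. On $\Theta$, its product with the model from Lemma 3 is regular and has pair
$$U_N+\varepsilon NU_*+E_N=N(d,G).\qquad\square$$

**PROOF OF THEOREM 3.** For any divergence write $d=\frac12\rho^2+d_3(v)+d_4(v)+O_5$, with $d_k$ homogeneous of degree $k$. We have $-\operatorname{grad}_\phi\frac12\rho^2=v$ and $-\operatorname{grad}_\phi d_k=\nabla d_k(v)+O_k$. Euler's identity then gives
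$$d-\tfrac12|\xi|^2=-2d_3+O_4 .$$
If $d_3=0$ for all $\phi$, the same calculation gives $d-\frac12|\xi|^2=-3d_4+O_5$. So (3) is equivalent to
$$d=\tfrac12|\xi|^2+\tfrac16q(\xi)+O_5. \tag{10}$$

(i) By Theorem 2(i), in the coordinates $\xi$,
$$g^\phi=|\partial\xi|^2+Q(\xi\partial\xi,\xi\partial\xi)+O_3. \tag{11}$$
Near $\phi$, the function $D=|\xi|^2+D_3+D_4+O_5$ is smooth and satisfies $(g^\phi)^{-1}(\partial D,\partial D)=4D$. In degree 3 this reads $12D_3=4D_3$. In degree 4 it then reads $16D_4-4Q(\xi^2,\xi^2)=4D_4$. Hence
$$D=|\xi|^2+\tfrac13Q(\xi^2,\xi^2)+O_5 ,$$
and compatibility gives (10) with $q(v)=Q(v^2,v^2)$.

The first derivatives of (11) vanish at $\phi$. Its second derivatives give the curvature tensor there as
$$Q(a_1a_3,a_2a_4)-Q(a_1a_4,a_2a_3).$$
This is zero exactly when $Q$ is symmetric in all four vectors, that is, when $Q=\operatorname{Cat}(q)$.

(ii) Put $\Psi_0=\xi+\frac1{24}\nabla q(\xi)$, a coordinate system near $\phi$. By (10), $2d=|\Psi_0|^2+O_5$. Taylor's formula with integral remainder, in these coordinates, gives
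$$2d=\langle(I+B)\Psi_0,\Psi_0\rangle,$$
where $B=O_3$ is a symmetric endomorphism of $T_\phi M$, smooth in $(\phi,\theta)$. Let $\Psi=(I+B)^{1/2}\Psi_0=\Psi_0+O_4$. Then, near the diagonal,
$$d=\tfrac12|\Psi|^2,\qquad |\partial\Psi|^2=|\partial\xi|^2+\operatorname{Cat}(q)(\xi\partial\xi,\xi\partial\xi)+O_3 .$$

Put $Q'=Q-\operatorname{Cat}(q)$ and
$$G_1=|\partial\Psi|^2+Q'(\Psi\partial\Psi,\Psi\partial\Psi).$$
Since $Q'(v^2,v^2)=0$ identically, differentiation gives $Q'(v^2,vw)=0$. In the coordinates $\Psi$ we therefore have $G_1(\Psi,w)=\langle\Psi,w\rangle$ for every $w$. So the $G_1$-gradient of $|\Psi|$ is the radial unit vector. Rays from $\phi$ thus minimise length locally, and the squared $G_1$-distance from $\phi$ is $|\Psi|^2=2d$.

The tensor $R_1=G_1-|\partial\xi|^2$ satisfies (2) with the given $Q$. It is therefore positive definite for $\theta\ne\phi$ in some neighbourhood of the diagonal. Take a cutoff $0\le\chi\le1$ supported in that neighbourhood and equal to 1 near the diagonal, and set
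$$G=|\partial\xi|^2+\chi R_1+(1-\chi)g(\theta).$$
The pair $(d,G)$ is strictly admissible, and $G=G_1$ near the diagonal. Theorem 2 gives a regular family on $\Theta$ with pair $N(d,G)$. Multiplication by $N$ scales the divergence and the squared distance equally and leaves $\xi$ unchanged. The family is thus compatible, with curvature form $NQ$.

(iii) Here $Q'=0$. In the coordinates $\Psi$ near $\phi$, we have $g^\phi=Ng(\phi)$ and $\mu^\phi=-Ng(\phi)\Psi$. □

**PROOF OF THEOREM 4.** Work along a unit speed Fisher geodesic with tangent $v$. Let primes denote derivatives along it, and abbreviate $u=\ell'$, $h=h(v,v)$ and $q=q(v)=\mathbf Eh^2$. By (3), at every point of the geodesic,
$$\mathbf Eu^2=1,\qquad\mathbf E\ell''=-1,\qquad\mathbf E\ell'''=0,\qquad\mathbf E\ell''''=\tfrac43q .$$
Apply the rule $(\mathbf EY)'=\mathbf EY'+\mathbf E[uY]$ to the first three identities. This gives
$$\mathbf E[u\ell'']=0,\qquad\mathbf Eu^3=0,\qquad\mathbf E[u\ell''']=-\tfrac43q .$$
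Since $v$ is arbitrary, the skewness tensor $T_{ijk}=\mathbf E[u_iu_ju_k]$ vanishes. The $+1$-connection, whose symbols are $\mathbf E[u_k\,\partial_i\partial_j\ell]$, is then the Levi-Civita connection. So $\ell''$ is uncorrelated with every score, and $h=\ell''+1$.

Differentiating $\mathbf E[u\ell'']=0$ now gives $\mathbf E[u^2h]=q/3$, and differentiating $\mathbf Eu^3=0$ gives $\mathbf Eu^4=3-q$. The Cauchy–Schwarz inequality for $h$ and $u^2-1$ yields $q^2/9\le q(2-q)$. Hence $q\le9/5$.

The map $\theta\mapsto2p(\cdot,\theta)^{1/2}$ is an isometric immersion into $L^2$. Its second fundamental form satisfies
$$|\mathrm{II}(v,v)|^2=\mathbf E(\ell''+\tfrac12u^2)^2=\tfrac34+\tfrac{13}{12}q\le\tfrac{27}{10}.$$
By polarisation, the same bound holds for $|\mathrm{II}(v,w)|^2$ when $v$ and $w$ are orthonormal. The Gauss equation gives the bound $27/5$.

Statements (ii) and (iii) both say that $q\equiv0$. Statement (i) implies (iv), because $g^\phi=I$ in the coordinates $\eta$.

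Suppose (iv) holds. In the given chart $g^\phi(\theta)=g(\phi)$. The $\phi$-derivative of $g^\phi(\theta)$ at $\theta=\phi$ is $T=0$, so $g$ is constant. Then $D=\rho^2$ locally, which gives (ii).

Finally, suppose $q\equiv0$. At each point, the covariant Hessian of $\ell$ equals $-g$ almost surely. By continuity and a countable dense set of points, for almost every $x$ this holds throughout $M$. The differences $\ell(x)-\ell(x')$ therefore have parallel gradients. These gradients span the tangent space, because the information is positive definite.

Suitable linear combinations give functions $\eta^1,\dots,\eta^p$ with parallel orthonormal gradients. The function $\ell+\frac12|\eta|^2$ has zero Hessian and is thus affine in $\eta$. Identifiability makes $\eta$ injective, and (i) follows. □
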